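# Tight Dimension-Free Bounds for Distributed Lipschitz Convex Optimization with Unknown, Time-Stamped Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of Lipschitz convex functions over the common fixed points of firmly nonexpansive operators. We use the network model of Pankoon, Nimana and Cho, in which every worker returns stale subgradients with delays of its own. To each delay pattern over $N$ rounds we attach a number $\Lambda_N$. When the dimension is unrestricted, no method can guarantee an objective gap below $\Lambda_N/18$, even if it is randomized and knows all delays in advance. We construct one deterministic method whose objective gap is at most an absolute constant times $\Lambda_N$, for all patterns and all $N$ simultaneously, and we bound its fixed-point residual. The method knows nothing about future delays. It is given the workers' Lipschitz constants, a bound on the norm of a solution, and the time stamp of each subgradient. Computation at the server is not counted. Finally, two examples show that a deterministic method loses a factor of order $\sqrt N$ on some pattern if it is denied the Lipschitz constants, or if it sees only subgradients without time stamps.

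**Key words:** Convex Optimization, Delay, Fixed Point, Level Method, Lower Bound, Nonsmooth Optimization.

**MSC Classification:** 47H10; 68Q25; 90C25; 90C60.

## 1 Introduction

This paper concerns the *distributed minimization problem*

$$
\text{minimize } f(x):=\sum_{j=1}^m f_j(x)\qquad\text{subject to } x\in\bigcap_{j=1}^m \operatorname{Fix}(T_j). \tag{1}
$$

Worker $j$ holds a convex $L_j$-Lipschitz function $f_j:\mathbb R^d\to\mathbb R$ and a firmly nonexpansive operator $T_j:\mathbb R^d\to\mathbb R^d$, and communicates with a central server. We write $f^*$ for the optimal value and $R$ for a bound on the norm of a solution.

Iterative methods for such problems go back to the hybrid steepest descent method of Yamada [22]. In 2016, Iiduka [11] treated the nonsmooth problem (1) by a parallel subgradient method. In 2026, Pankoon, Nimana and Cho [17] allowed the subgradients to be stale. Their *distributed fixed-point delayed subgradient method* (DFDSM) reads

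$$
x_{n+1}=\frac1m\sum_{j=1}^m\Big(T_jx_n-\alpha_n\widetilde\nabla f_j\big(T_jx_{n-\tau_n^j}\big)\Big). \tag{2}
$$

For bounded iterates and $\tau^j_n\le\tau_{\max}$, they bound the best objective gap in [17, Theorem 5.6]. Their step-size condition, with a parameter $a\in(0,1)$, forces $\alpha_n^{2-a}\ge(\tau_{\max}+1)^2\alpha_n^2/2$. Their bound is therefore never smaller than

$$
\sqrt{20}\;mC_{\max}\|x_0-x^*\|\,\frac{\tau_{\max}+1}{\sqrt{N+1}}, \tag{3}
$$

where $C_{\max}$ bounds the subgradients of all workers. We ask how far (3) can be lowered *for each individual pattern of delays*, by a method that does not know which pattern it will face.

Several related results are available. For a single objective, Woodworth et al. [21] proved lower bounds in terms of the longest chain of dependent queries. The largest delay has also been replaced by an average or a quantile in upper bounds [2, 7, 10]. For sums of different functions, Arjevani and Shamir [1] and Woodworth and Srebro [20] proved lower bounds on communication rounds and on component evaluations. Mishchenko, Iutzeler and Malick [14] gave a delay-independent method for smooth sums, analyzed through epochs in which all workers report. Zhang and Jaillet [23] treated nonsmooth problems with periodic updates at known rates. Tyurin [19] obtained tight bounds under arbitrarily varying worker speeds, mainly for smooth stochastic problems. Censor and Shehu [6] found the minimax rates for monotone variational inequalities with one fixed delay. These works do not provide a method for (1) that is optimal on every delay pattern.

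In this paper we construct such a method, the *fixed-point delayed level method* (FDLM), and prove the matching lower bound. Let $\mathcal E_N$ be the smallest objective gap that can be guaranteed in all dimensions, after $N$ rounds of a given pattern, by a method that knows this pattern in advance. That method may also use randomization, function values and many queries per round. The FDLM is given $R$ and $L_1,\dots,L_m$, broadcasts one point per round, and learns the delay of a subgradient only when it arrives. We show that its output $\hat x_N$ satisfies

$$
f(\hat x_N)-f^*\le 2088\,\Lambda_N\le 4\cdot10^4\,\mathcal E_N \tag{4}
$$

for every pattern and every $N$, with $\Lambda_N$ defined in Section 2. The constants depend on none of $m$, $N$, the delays or the $L_j$, and we have not tried to make them small.

In particular, the factor $mC_{\max}(\tau_{\max}+1)$ in (3) can be replaced, up to an absolute constant, by $\sum_jL_j\sqrt{1+\bar\tau^j}$, where $\bar\tau^j$ is the mean delay of worker $j$. On some patterns (4) is better than this by a power of $N$.

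Section 2 fixes the model and defines $\Lambda_N$. Section 3 presents the FDLM and proves the first inequality in (4), and Section 4 proves the second. Section 5 shows that the time stamps and the Lipschitz constants cannot be dropped. Section 6 evaluates $\Lambda_N$ on particular patterns, and Section 7 concludes.

## 2 Preliminaries

We write $r_+:=\max\{r,0\}$, $L:=\sum_jL_j$ and $L_{\min}:=\min_jL_j$. An operator $T$ is *firmly nonexpansive* if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$. We use four standard facts.

**Fact 2.1** ([3, 5]). *If $T$ is firmly nonexpansive, then so is $\mathrm{Id}-T$, and $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathbb R^d$ and $z\in\operatorname{Fix}(T)$.*

**Fact 2.2** ([18, Section 37]). *A continuous convex–concave function on a product of two nonempty compact convex subsets of Euclidean spaces has a saddle point.*

**Fact 2.3** ([18, Theorem 28.2]). *Let $h_0$ be linear and $h_1,\dots,h_k$ be convex on a convex set $\mathcal C$. Suppose that $h_1,\dots,h_k$ are all negative at some point of $\mathcal C$, and that the supremum $c^*$ of $h_0$ on $\{h_1,\dots,h_k\le0\}\cap\mathcal C$ is finite. Then there are $\mu_i\ge0$ with $h_0-\sum_i\mu_ih_i\le c^*$ on $\mathcal C$.*

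**Fact 2.4** ([16]). *Let $h$ be convex and $G$-Lipschitz. With $K$ subgradients, the projected subgradient method on the unit ball finds a point $\bar x$ of the ball such that $h(\bar x)-h(x)\le G/\sqrt K$ whenever $\|x\|\le1$.*

**Assumption 2.5.** The numbers $R,L_1,\dots,L_m$ are positive. Each $f_j$ is convex and $L_j$-Lipschitz, each $T_j$ is firmly nonexpansive, and (1) has a solution $x^*$ with $\|x^*\|\le R$.

An *instance* consists of a dimension $d$, data satisfying Assumption 2.5, and selections $\widetilde\nabla f_j(x)\in\partial f_j(x)$.

A *delay pattern* is a family of integers $0\le\tau_n^j\le n$, with no further restriction. We put

$$
\sigma_n^j:=n-\tau_n^j,\qquad I_n^j:=\{\sigma_n^j,\dots,n\},
$$

and call $\sigma_n^j$ the *time stamp*. In round $n=0,1,\dots$, a method first sends queries to the workers. It then receives from each worker $j$ the answers to the queries of round $\sigma_n^j$. As in (2), the operators $T_j$ are evaluated without delay.

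An *informed method* knows $N$, $R$, the $L_j$, the operators and the whole pattern. It may be randomized, and its answers contain both values and subgradients. It may send any number of queries per round, provided that this number is bounded independently of $d$. After rounds $0,\dots,N-1$ it outputs a point $\hat x$, which need not be feasible. For a fixed pattern and $N\ge1$, let

$$
\mathcal E_N:=\inf_{\text{informed methods}}\ \sup_{\text{instances}}\ \mathbb E\big[f(\hat x)-f^*\big].
$$

For a finite nonnegative sequence $p=(p(0),p(1),\dots)$, with $p(-1):=0$, define

$$
U(p):=\sum_{n\ge0}\big(p(n)^{3/2}-p(n-1)^{3/2}\big)_+ .
$$

Passing to a subsequence does not increase $U$, and $U$ is subadditive under concatenation. For numbers $b_n$ we write $b(I):=\sum_{n\in I}b_n$.

**Definition 2.6.** An *allocation of level* $\varepsilon$ consists of numbers $p_j(n)\ge0$ and $b_n\ge0$, for $1\le j\le m$ and $0\le n<N$, such that for all $j$ and $n$

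$$
\sum_jp_j(n)=\varepsilon,\qquad p_j(n)\le L_j\sqrt{b(I_n^j)},\qquad \sum_nb_n\le R^2,\qquad \sum_j\frac{U(p_j)^2}{L_j^2}\le\varepsilon R^2. \tag{5}
$$

The supremum of all such levels is denoted by $\Lambda_N$.

Informally, an adversary keeps an error $\varepsilon$ divided among the workers. To leave a share $p$ with worker $j$ after an answer, it must spend $(p/L_j)^2$ of the squared radius while that answer is in transit. It may instead move the share to other workers, and the last condition limits such moves.

Replacing $f_j(x)$, $T_jx$ and $L_j$ by $f_j(Rx)$, $T_j(Rx)/R$ and $RL_j$ reduces everything to $R=1$, without changing $\mathcal E_N$ or $\Lambda_N$. **In the algorithm and in all proofs we take $R=1$.**

## 3 The FDLM and Convergence Results

The method works in stages. The server stores a level $\varepsilon>0$, a compact convex subset $X$ of the unit ball, finite bundles $\mathcal G_j$ of pairs $(y,g)$ with $g\in\partial f_j(y)$, and numbers $B_j>0$ and $\bar v_j\ge0$.

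Let $Z$ be the compact convex set of all $z=(x,\lambda_1,\dots,\lambda_m,a_1,\dots,a_m)$, with $\lambda_j\in\mathbb R^d$ and $a_j\in\mathbb R$, such that

$$
x\in X,\qquad\|\lambda_j\|\le L_j,\qquad\sum_j\lambda_j=0, \tag{6}
$$

$$
a_j\le3L_j,\qquad\sum_ja_j=2\varepsilon,\qquad a_j+\langle\lambda_j,y\rangle\le\langle g,y-x\rangle\quad\forall(y,g)\in\mathcal G_j. \tag{7}
$$

Put $\phi_j(z):=a_j+\langle\lambda_j,x\rangle$. For $z\in Z$, we have

$$
\sum_j\phi_j(z)=2\varepsilon,\qquad\phi_j(z)\le4L_j,\qquad\phi_j(z)\le2L_j\|x-y\|\quad\forall(y,g)\in\mathcal G_j. \tag{8}
$$

Next, define

$$
P:=\Big\{v\in[0,\infty)^m:\ \sum_j\frac{v_j^2}{B_j}\le\varepsilon,\quad v_j^3\le108L_j^2B_j^2\ \ \forall j\Big\},
$$

$$
\Phi(z,v):=\varepsilon\|x\|^2+\sum_j\Big(B_j\|\lambda_j\|^2+v_j\phi_j(z)-\frac{v_j^3}{2B_j}\Big),\qquad
\rho(u,v):=\sum_j\frac{|u_j^3-v_j^3|}{6B_j}.
$$

We call the constraint $v_j^3\le108L_j^2B_j^2$ the *cap* of worker $j$.

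---

**Algorithm 1: Fixed-Point Delayed Level Method (FDLM)**

**Initialization.** Let $X$ be the closed unit ball, $\hat x:=0$ and $\varepsilon:=L/4$. *Open a stage*, that is, set $\mathcal G_j:=\emptyset$, $\bar v_j:=0$ and $B_j:=\varepsilon/(2mL_j^2)$ for all $j$.

**Iterative Step** (round $n$).

1. Compute a saddle point $(z,v)$ of $\Phi(z,v)-\rho(v,\bar v)$, minimizing over $Z$ and maximizing over $P$. Note whether some cap is tight at $v$. Then set
$$B_j:=\Big(B_j^2+\frac{|v_j^3-\bar v_j^3|}{36L_j^2}\Big)^{1/2}\quad\forall j,\qquad \bar v:=v.$$
If a cap was tight, repeat Step 1. Otherwise let $x_n$ be the $x$-component of $z$.
2. Broadcast $x_n$. From each worker $j$, receive $T_jx_n$, the stamp $\sigma_n^j$ and $g_n^j:=\widetilde\nabla f_j(x_{\sigma_n^j})$.
3. Put $r_n:=\max_j\|x_n-T_jx_n\|$. Intersect $X$ with the $m$ sets $\{x:\langle x_n-T_jx_n,x-T_jx_n\rangle\le0\}$. For each $j$ with $r_{\sigma_n^j}\le\varepsilon/(2L_{\min})$, add $(x_{\sigma_n^j},g_n^j)$ to $\mathcal G_j$.
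4. If $Z$ is now empty, replace $\hat x$ by the point given by Lemma 3.2, halve $\varepsilon$, and open a new stage.

**Update** $n:=n+1$.

---

After $N$ rounds, the method reports $\hat x_N:=\hat x$ and $\Delta_N:=4\varepsilon$.

**Remark 3.1.**

(1) By Fact 2.1, $x^*\in X$ at all times. When a stage opens, $Z$ contains the point with $x=x^*$, $\lambda_j=0$ and $a_j=2\varepsilon L_j/L$. Hence $Z\neq\emptyset$ whenever Step 1 is executed.

(2) For $v\in P$, the function $\Phi(\cdot,v)$ is a convex quadratic, because its quadratic part satisfies

$$
\varepsilon\|x\|^2+\sum_j\big(B_j\|\lambda_j\|^2+v_j\langle\lambda_j,x\rangle\big)\ge\Big(\varepsilon-\sum_j\frac{v_j^2}{4B_j}\Big)\|x\|^2\ge\frac{3\varepsilon}4\|x\|^2. \tag{9}
$$

Moreover, the function

$$
\psi_j(v_j):=\frac{v_j^3}{2B_j}+\frac{|v_j^3-\bar v_j^3|}{6B_j}=\frac{\max\{4v_j^3-\bar v_j^3,\ 2v_j^3+\bar v_j^3\}}{6B_j} \tag{10}
$$

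is convex on $[0,\infty)$. Thus the saddle point exists by Fact 2.2.

(3) Minimization over nested sets of cuts comes from level methods [4, 12], and asynchronous cuts in a primal–dual space appear in projective splitting [8]. The output is built from an accuracy certificate, as in [15]. The term $\rho$ is modeled on dry friction in rate-independent systems [13], and the update of $B_j$ on AdaGrad [9]. Here the friction controls the variation of each worker's share $v_j^2/B_j$ separately.

We begin with the meaning of an empty set $Z$.

**Lemma 3.2.** *If $Z=\emptyset$ in Step 4, then the server can compute a convex combination $\hat x$ of the points stored in the bundles such that $f(\hat x)-f^*<2\varepsilon$.*

*Proof.* Some bundle is nonempty, by the argument of Remark 3.1(1). Fix a stored point $y^\circ$ and define

$$
\Gamma_j(x,\lambda_j):=\begin{cases}\min_{(y,g)\in\mathcal G_j}\big(\langle g,y-x\rangle-\langle\lambda_j,y\rangle\big),&\mathcal G_j\ne\emptyset,\\[1mm] 2L_j-\langle\lambda_j,y^\circ\rangle,&\mathcal G_j=\emptyset.\end{cases}
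$$

Under (6) we have $\Gamma_j\le3L_j$. If $\sum_j\Gamma_j\ge2\varepsilon$ at some point satisfying (6), we could choose $a_j\le\Gamma_j$ with sum $2\varepsilon$ and obtain a point of $Z$. Hence $\sum_j\Gamma_j<2\varepsilon$ throughout (6).

By Fact 2.2, there are probability weights on the nonempty bundles such that this inequality persists when each minimum is replaced by the weighted mean. Let $\bar y_j$ be the weighted mean of the points of $\mathcal G_j$, or $y^\circ$ if $\mathcal G_j=\emptyset$. We take $x=x^*$ and use convexity for nonempty bundles and $f_j(y^\circ)-f_j(x^*)\le2L_j$ for empty ones. This gives

$$
\sum_jf_j(\bar y_j)-f^*-\sum_j\langle\lambda_j,\bar y_j\rangle<2\varepsilon \tag{11}
$$

for all $\lambda_j$ as in (6).

Let $\hat x$ minimize $\sum_jL_j\|x-\bar y_j\|$ over $\mathbb R^d$. Projection onto the convex hull of the $\bar y_j$ increases none of the distances, so we may take $\hat x$ in this hull. The optimality condition provides $\lambda_j$ as in (6) with $\langle\lambda_j,\hat x-\bar y_j\rangle=L_j\|\hat x-\bar y_j\|$. Therefore

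$$
f(\hat x)\le\sum_j\big(f_j(\bar y_j)+L_j\|\hat x-\bar y_j\|\big)=\sum_jf_j(\bar y_j)-\sum_j\langle\lambda_j,\bar y_j\rangle,
$$

and (11) applies. ∎

### 3.1 Estimates within One Stage

Fix a stage and number its saddle-point computations $i=1,2,\dots$, including the repetitions. The $i$th computation uses $Z_i,P_i,\Phi_i,\rho_i$ and $B_{i,j}$. It produces $z^i$, with $x$-component $x^i$, and $v_i=(v_{i,j})_j$. Put $v_0:=0$, $H_0:=0$, $p_{0,j}:=0$ and

$$
H_i:=\Phi_i(z^i,v_i),\qquad p_{i,j}:=v_{i,j}^2/B_{i,j}.
$$

**Lemma 3.3.** *The following statements hold in a stage of level $\varepsilon$.*

1. *We have $p_{i,j}\le\phi_j(z^i)_+$. If no cap is tight at $v_i$, then $\sum_jp_{i,j}=\varepsilon$.*
2. *We have $0\le H_1\le H_2\le\dots\le6\varepsilon$, and $\|x^l-x^i\|^2\le\frac8{3\varepsilon}(H_l-H_i)$ for $1\le i\le l$.*
3. *Step 1 is repeated at most $2m\log_3(2m)$ times in the whole stage.*
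4. *For every $l$, we have $\sum_jU(p_{1,j},\dots,p_{l,j})^2/L_j^2\le261^2\varepsilon$.*

*Proof.* (1) The vector $v_i$ maximizes $\sum_j(v_j\phi_j(z^i)-\psi_j(v_j))$ over $P_i$. By (10), the one-sided derivatives of $\psi_j$ at $v_{i,j}$ lie in $[p_{i,j},2p_{i,j}]$. A positive coordinate can always be decreased within $P_i$, so $v_{i,j}>0$ implies $\phi_j(z^i)\ge p_{i,j}$.

Suppose that no cap is tight and $\sum_jp_{i,j}<\varepsilon$. Then each coordinate can also be increased, so $\phi_j(z^i)\le2p_{i,j}$ for all $j$. Summing contradicts the identity in (8).

(2) As $i$ grows, the sets $Z_i$ shrink and the numbers $B_{i,j}$ do not decrease. Hence $P_i$ grows, $\Phi_i$ does not decrease pointwise, and $\rho_i$ does not increase pointwise. Write $\delta_i:=\rho_i(v_i,v_{i-1})$. For $i\ge2$, the saddle-point properties give

$$
H_i-\delta_i\ge\Phi_i(z^i,v_{i-1})\ge\Phi_{i-1}(z^i,v_{i-1})\ge H_{i-1}.
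$$

Also $H_1-\delta_1\ge\Phi_1(z^1,0)\ge0$. Thus

$$
\delta_i\le H_i-H_{i-1}\qquad\forall i\ge1. \tag{12}
$$

Let $1\le i\le l$. The triangle inequality and (12) give $\rho_l(v_l,v_i)\le H_l-H_i$. Comparing the maximizer $v_l$ with $v_i\in P_l$, we obtain

$$
\Phi_l(z^l,v_i)\le H_l+\rho_l(v_i,v_{l-1})-\rho_l(v_l,v_{l-1})\le H_l+\rho_l(v_l,v_i)\le2H_l-H_i.
$$

On the other hand, $z^i$ minimizes the convex quadratic $\Phi_i(\cdot,v_i)$ over $Z_i$, and $z^l\in Z_i$. Hence (9) yields

$$
\Phi_l(z^l,v_i)\ge\Phi_i(z^l,v_i)\ge H_i+\frac{3\varepsilon}4\|x^l-x^i\|^2.
$$

These two inequalities prove the distance estimate.

To bound $H_i$, put $S_i:=\sum_jL_j^2B_{i,j}$, so that $S_1=\varepsilon/2$. By (8) and the Cauchy–Schwarz inequality,

$$
H_i\le\varepsilon+S_i+4\sum_jL_jv_{i,j}\le\varepsilon+S_i+4\sqrt{\varepsilon S_i}.
$$

The update of $B_j$ gives

$$
S_{i+1}-S_i=\sum_j\frac{|v_{i,j}^3-v_{i-1,j}^3|}{36(B_{i+1,j}+B_{i,j})}\le\frac{\delta_i}{12},
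$$

so $S_{i+1}\le\varepsilon/2+H_i/12$ by (12). Therefore $S_i\le\varepsilon$ implies $H_i\le6\varepsilon$, which in turn implies $S_{i+1}\le\varepsilon$. Both bounds follow by induction.

(3) Summing the updates gives $v_{i-1,j}^3\le36L_j^2B_{i,j}^2$. Together with the cap, this shows that $B_{i+1,j}^2\le4B_{i,j}^2$ always, and that $B_{i+1,j}^2\ge3B_{i,j}^2$ when the cap of $j$ is tight. The number $L_j^2B_{i,j}$ starts at $\varepsilon/(2m)$ and never exceeds $\varepsilon$. So the cap of $j$ is tight at most $2\log_3(2m)$ times.

(4) Since $B_{i,j}$ does not decrease and $B_{i+1,j}\le2B_{i,j}$, we have

$$
p_{i,j}^{3/2}-p_{i-1,j}^{3/2}\le\frac{|v_{i,j}^3-v_{i-1,j}^3|}{B_{i,j}^{3/2}}=36L_j^2\,\frac{B_{i+1,j}^2-B_{i,j}^2}{B_{i,j}^{3/2}}\le261L_j^2\Big(\sqrt{B_{i+1,j}}-\sqrt{B_{i,j}}\Big).
$$

The last step uses $s^4-1\le3(1+\sqrt2)(s-1)$ for $1\le s\le\sqrt2$. Telescoping gives $U(p_{1,j},\dots,p_{l,j})\le261L_j^2\sqrt{B_{l+1,j}}$. The claim follows from $S_{l+1}\le\varepsilon$. ∎

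### 3.2 Convergence of Function Values and Residuals

The next proof turns the run of the method into an allocation whose level is comparable to the current $\varepsilon$.

**Theorem 3.4.** *Suppose that Assumption 2.5 holds. For every delay pattern and every $N\ge1$, the FDLM satisfies*

$$
f(\hat x_N)-f^*\le\Delta_N\le2088\,\Lambda_N,\qquad\max_j\|\hat x_N-T_j\hat x_N\|\le\sqrt{R\Delta_N/L_{\min}}.
$$

*Proof.* During the first stage, $\hat x=0$ and $f(0)-f^*\le L=4\varepsilon$. In later stages, $f(\hat x_N)-f^*\le\Delta_N$ follows from Lemma 3.2 and the halving of $\varepsilon$.

To estimate $\Delta_N$, carry out Step 1 of round $N$ as well, which needs no further answers. Let $k(n)$ be the stage in which $x_n$ is computed, and let $H(n)$ be the value $H_i$ of the computation that produces $x_n$. Denote the level of stage $k$ by $\varepsilon_k$. For $0\le n<N$, let $p_j(n)$ be the number $p_{i,j}$ of the computation that produces $x_{n+1}$. We say that $n$ *belongs to* stage $k=k(n+1)$, and put

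$$
b_n:=\begin{cases}\dfrac{32}{3\varepsilon_k}\big(H(n+1)-H(n)\big),&k(n)=k,\\[2mm]16,&k(n)=k-1.\end{cases}
$$

By Lemma 3.3, $\sum_jp_j(n)=\varepsilon_k$, and the $b_n$ belonging to one stage sum to at most $64+16=80$. We claim that

$$
p_j(n)^2\le L_j^2\sum\big\{b_s:\ s\in I_n^j,\ s\text{ belongs to stage }k\big\}. \tag{13}
$$

Write $\sigma:=\sigma_n^j$ and consider two cases.

**Case 1:** $k(\sigma)<k$. Then $I_n^j$ contains the round $s$ with $k(s)=k-1$ and $k(s+1)=k$. Since $b_s=16$, and $p_j(n)\le4L_j$ by Lemma 3.3(1) and (8), inequality (13) holds.

**Case 2:** $k(\sigma)=k$. If $(x_\sigma,g_n^j)$ was added to $\mathcal G_j$, then Lemma 3.3(1) and (8) give

$$
p_j(n)\le2L_j\|x_{n+1}-x_\sigma\|. \tag{14}
$$

If it was not added, then $p_j(n)\le\varepsilon_k<2L_jr_\sigma$. The point $x_{n+1}$ lies in all the sets by which $X$ was cut in round $\sigma$, so $\|x_{n+1}-x_\sigma\|\ge r_\sigma$. Hence (14) holds again. Lemma 3.3(2) now gives

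$$
p_j(n)^2\le\frac{32L_j^2}{3\varepsilon_k}\big(H(n+1)-H(\sigma)\big),
$$

which is (13).

Next we bring all stages to the level $\varepsilon:=\varepsilon_{k(N)}=\Delta_N/4$. Put $\theta_k:=\varepsilon/\varepsilon_k=2^{k-k(N)}$. For $n$ belonging to stage $k$, define $\tilde p_j(n):=\theta_kp_j(n)$ and $\tilde b_n:=\theta_k^2b_n$. Then

$$
\sum_j\tilde p_j(n)=\varepsilon,\qquad\tilde p_j(n)\le L_j\sqrt{\tilde b(I_n^j)},\qquad\sum_n\tilde b_n\le80\cdot\frac43.
$$

By the subadditivity of $U$, Minkowski's inequality and Lemma 3.3(4),

$$
\Big(\sum_j\frac{U(\tilde p_j)^2}{L_j^2}\Big)^{1/2}\le\sum_{k\le k(N)}261\,\theta_k^{3/2}\sqrt{\varepsilon_k}=261\sqrt\varepsilon\sum_{k\le k(N)}\theta_k\le522\sqrt\varepsilon.
$$

Thus $(\tilde p/522,\ \tilde b/522^2)$ is an allocation of level $\varepsilon/522$. This proves $\Delta_N\le2088\Lambda_N$.

It remains to bound the residual. Put $A:=\mathrm{Id}-T_j$ and $\delta:=\Delta_N/(4L_{\min})$. We must show that $\|A\hat x_N\|\le2\sqrt\delta$. Since $\|Ax\|\le\|x-x^*\|$, this is immediate in the first stage and whenever $\delta\ge1$.

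Otherwise, $\hat x_N=\sum_s\omega_sy_s$ is a convex combination of points of the unit ball with $\|Ay_s\|\le\delta$. By Fact 2.1,

$$
\sum_s\omega_s\|Ay_s-A\hat x_N\|^2\le\sum_s\omega_s\langle Ay_s-A\hat x_N,y_s-\hat x_N\rangle=\sum_s\omega_s\langle Ay_s,y_s-\hat x_N\rangle\le\delta,
$$

because $\sum_s\omega_s\|y_s-\hat x_N\|^2\le1$. Hence $\|A\hat x_N\|\le\delta+\sqrt\delta\le2\sqrt\delta$. ∎

## 4 The Matching Lower Bound

We now prove that $\Lambda_N\le18\mathcal E_N$. The shares of an allocation may jump, and we cannot encode them directly in Lipschitz functions. We therefore build hard instances from more regular objects, and then compare the two kinds of object by duality.

A *profile of level* $c$ consists of real numbers $q_j(n)$ and $b_n>0$, for $0\le n<N$, such that for all $j$ and $n$

$$
\sum_jq_j(n)=c,\qquad q_j(n)\le L_j\sqrt{b(I_n^j)},\qquad\sum_nb_n\le1,\qquad\sum_{n=1}^{N-1}\frac{(q_j(n)-q_j(n-1))^2}{b_n}\le L_j^2. \tag{15}
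$$

Let $c^*\in(0,L]$ be the supremum of the levels of profiles.

The following construction combines the maximum of affine functions of Nemirovsky and Yudin [16] with a chain divided among workers, as in [1, 20]. The random-frame argument is the usual one [20, 21].

**Lemma 4.1.** *We have $\mathcal E_N\ge c^*/3$. This remains true if only instances with $T_1=\dots=T_m=\mathrm{Id}$ are allowed.*

*Proof.* Fix a profile of level $c>0$ and a small $\gamma>0$. Extend the profile by $b_N:=1$, $I_N^j:=\{N\}$, $\sigma_N^j:=N$ and $q_j(N):=q_j(N-1)$. The second condition in (15) then holds for $n=N$ too. Let $e_0,\dots,e_N$ be a uniformly random orthonormal frame in $\mathbb R^d$, and put

$$
h_{j,n}:=\sum_{k=1}^n\frac{q_j(k-1)-q_j(k)}{\sqrt{b_k}}\,e_k+\frac{L_j}{\sqrt{b(I_n^j)}}\sum_{k\in I_n^j}\sqrt{b_k}\,e_k,
$$

$$
\ell_{j,n}(x):=\frac13\Big(q_j(0)+\sqrt2\,\langle h_{j,n},x\rangle\Big)-n\gamma.
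$$

By (15), $\|h_{j,n}\|\le2L_j$ and $\sum_jh_{j,N}=Le_N$.

Call $n\le N$ a *record* of worker $j$ if $\sigma_n^j>\sigma_k^j$ for all $k<n$. In particular, $N$ is a record. Define

$$
f_j(x):=\max\Big\{0,\ L_j(\|x\|-1),\ \max_{n\text{ a record of }j}\ell_{j,n}(x)\Big\}.
$$

The selected subgradient is the gradient of the first piece attaining the maximum, with the records taken in increasing order.

Each $f_j$ is convex, nonnegative and $L_j$-Lipschitz. For $\|x\|\ge24$, its second piece is strict maximum, since $q_j(0)\le L_j$. The point $x^*:=-2^{-1/2}\sum_{k=0}^N\sqrt{b_k}\,e_k$ has norm at most $1$, and

$$
\ell_{j,n}(x^*)=\frac13\Big(q_j(n)-L_j\sqrt{b(I_n^j)}\Big)-n\gamma\le0.
$$

Hence $x^*$ is a solution and $f^*=0$.

Let $\Pi_s$ be the orthogonal projection onto the span of $e_s,\dots,e_N$. Call $x$ *$s$-blind* if $\|x\|\ge24$ or $\|\Pi_sx\|\le\gamma/(2L)$. Let $n_j(s)$ be the first $n$ with $\sigma_n^j\ge s$, which is a record. Let $f_j^s$ be obtained from $f_j$ by deleting all later records.

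If $n'$ is a record later than $n=n_j(s)$, then $h_{j,n'}-h_{j,n}$ lies in the range of $\Pi_s$. Thus $\|\Pi_sx\|\le\gamma/(2L)$ implies

$$
\ell_{j,n'}(x)-\ell_{j,n}(x)\le\frac{\sqrt2}3\cdot4L_j\cdot\frac\gamma{2L}-\gamma<0.
$$

So $f_j$ and $f_j^s$ give the same answer at every $s$-blind point.

Run an informed method with the queries of round $s$ answered by the functions $f_j^s$. Such an answer depends only on the query and on $e_0,\dots,e_{n_j(s)}$, and it is not delivered before round $n_j(s)$. By induction, a query $x$ of round $s$ is a function of the random seed and of $e_0,\dots,e_{s-1}$. The same is true of the output, with $s=N$. Conditionally on these variables,

$$
\mathbb E\|\Pi_sx\|^2\le\frac{N+1}{d-N}\|x\|^2.
$$

By Markov's inequality and a union bound, with probability tending to $1$ as $d\to\infty$, every query of every round $s$ is $s$-blind and the output $\hat x$ is $N$-blind. On this event the modified run coincides with the true run. Moreover, either $\|\hat x\|\ge24$ and $f(\hat x)\ge23L\ge c$, or

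$$
f(\hat x)\ge\sum_j\ell_{j,N}(\hat x)=\frac{c+\sqrt2L\langle e_N,\hat x\rangle}3-mN\gamma\ge\frac c3-(mN+1)\gamma.
$$

Off this event, $f(\hat x)\ge0$. Some fixed frame gives an expected error at least as large as the average over frames. Letting $d\to\infty$, then $\gamma\to0$, and then $c\to c^*$ proves the claim. ∎

The next lemma bounds $\Lambda_N$ from above. Let $t,w_1,\dots,w_m$ be probability vectors on $\{0,\dots,N-1\}$. Let $V_j:[0,N]\to\mathbb R$ be the continuous function with $V_j(0)=0$ and slope $t_n-w_{j,n}$ on $(n,n+1)$. Define

$$
D_j:=\Big(\sum_nt_n\int_n^{n+1}V_j(s)^2\,ds\Big)^{1/2},\qquad M:=\max_{b\ge0,\ \sum_nb_n\le1}\ \sum_{j,n}L_jw_{j,n}\sqrt{b(I_n^j)}.
$$

**Lemma 4.2.** *For $R=1$ and any such probability vectors, $\Lambda_N\le2M+4\sum_jL_jD_j$.*

*Proof.* For an allocation of level $\varepsilon$, the conditions (5) give

$$
\varepsilon=\sum_{j,n}t_np_j(n)\le M+\sum_{j,n}(t_n-w_{j,n})p_j(n). \tag{16}
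$$

Fix $j$, and let $\nu$ be the measure with density $t_n$ on $(n,n+1)$. For $r>0$, the function $\operatorname{sign}(V_j)(|V_j|-r)_+$ differs from $V_j$ by at most $r$. Its derivative on $(n,n+1)$ is at most $t_n\mathbf 1_{\{|V_j|>r\}}$ almost everywhere, because $w_{j,n}\ge0$. Therefore

$$
V_j(s')-V_j(s)\le2r+\nu\big([s,s']\cap\{|V_j|>r\}\big)\qquad\text{for }s\le s'. \tag{17}
$$

For $h>0$, the set $\{n:p_j(n)>h\}$ splits into maximal runs of consecutive integers. Their number $J(h)$ is the number of $n$ with $p_j(n-1)\le h<p_j(n)$. Hence

$$
\int_0^\infty J(h)\sqrt h\,dh=\frac23U(p_j).
$$

Let $\eta>0$. Applying (17) to each run with $r=\eta\sqrt h$, and integrating over $h$, we obtain

$$
\sum_n(t_n-w_{j,n})p_j(n)\le\int_0^\infty\Big(2\eta\sqrt h\,J(h)+\nu\{|V_j|>\eta\sqrt h\}\Big)dh=\frac43\eta\,U(p_j)+\frac{D_j^2}{\eta^2}.
$$

The infimum of the right-hand side over $\eta$ is $(12U(p_j)^2D_j^2)^{1/3}$.

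Put $D:=\sum_jL_jD_j$. Hölder's inequality, (5) and the arithmetic–geometric mean inequality give

$$
\sum_j\big(12U(p_j)^2D_j^2\big)^{1/3}\le(12\varepsilon D^2)^{1/3}\le\Big(\frac{3\varepsilon}2\cdot3D\cdot3D\Big)^{1/3}\le\frac\varepsilon2+2D.
$$

Inserting this into (16) yields $\varepsilon\le2M+4D$. ∎

The Lagrange multipliers of (15) supply suitable probability vectors.

**Theorem 4.3.** *For every delay pattern, all positive $R,L_1,\dots,L_m$ and every $N\ge1$, we have $\mathcal E_N\ge\Lambda_N/18$.*

*Proof.* By Lemma 4.1, it suffices to show that $\Lambda_N\le6c^*$. Let $\mathcal C$ be the convex set of all $(c,q,b)$ with $b>0$ and $\sum_jq_j(n)=c$ for every $n$. The inequalities in (15) are convex constraints on $\mathcal C$, and they are strict at $c=0$, $q=0$, $b_n=1/(2N)$. Write $E_j(q,b)$ for the last sum in (15). Fact 2.3 provides $w_{j,n},\beta_j,\mu\ge0$ such that, on $\mathcal C$,

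$$
c+\sum_{j,n}w_{j,n}\Big(L_j\sqrt{b(I_n^j)}-q_j(n)\Big)+\sum_j\beta_j\big(L_j^2-E_j(q,b)\big)+\mu\Big(1-\sum_nb_n\Big)\le c^*. \tag{18}
$$

Taking each $q_j$ to be an arbitrary constant shows that $\sum_nw_{j,n}=1$ for all $j$. Taking $q=0$ shows that $M\le c^*$. Taking $q=0$ and $b\to0$ shows that

$$
\mu+\sum_j\beta_jL_j^2\le c^*. \tag{19}
$$

Now fix an integer $1\le s<N$, a number $a>0$, and $\xi\in\mathbb R^m$ with $\sum_j\xi_j=0$. In (18), take $q_j(n)=\theta\xi_j\mathbf 1_{\{n\ge s\}}$, $b_s=\theta a$, and $b_n=1$ for $n\ne s$. Dividing by $\theta$ and letting $\theta\to\infty$, we get

$$
\sum_j\xi_j\sum_{n<s}w_{j,n}\le\frac1a\sum_j\beta_j\xi_j^2+\mu a.
$$

Put $\kappa_j:=4\mu\beta_j+\gamma$ with $\gamma>0$. Taking the infimum over $a$ gives

$$
\sum_j\xi_j\sum_{n<s}w_{j,n}\le\Big(\sum_j\kappa_j\xi_j^2\Big)^{1/2}. \tag{20}
$$

Choose $t:=\big(\sum_j\kappa_j^{-1}w_j\big)/\sum_j\kappa_j^{-1}$. The numbers $\xi_j:=-V_j(s)/\kappa_j$ then sum to zero, and for them the left-hand side of (20) equals $\sum_jV_j(s)^2/\kappa_j$. Hence $\sum_jV_j(s)^2/\kappa_j\le1$. This also holds at $s=0$ and $s=N$, where all $V_j$ vanish, and so on all of $[0,N]$ by convexity.

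It follows that $\sum_jD_j^2/\kappa_j\le1$. By the Cauchy–Schwarz inequality and (19),

$$
\Big(\sum_jL_jD_j\Big)^2\le\sum_j\kappa_jL_j^2\le(c^*)^2+\gamma\sum_jL_j^2.
$$

Lemma 4.2 with $\gamma\to0$ gives $\Lambda_N\le6c^*$. ∎

Since the FDLM is itself an informed method, Theorems 3.4 and 4.3 give the main result.

**Corollary 4.4.** *For every delay pattern and every $N\ge1$,*

$$
\Lambda_N/18\le\mathcal E_N\le2088\,\Lambda_N.
$$

*Under Assumption 2.5, the FDLM satisfies $f(\hat x_N)-f^*\le4\cdot10^4\,\mathcal E_N$ without advance knowledge of the pattern or of $N$.*

**Remark 4.5.** The FDLM is deterministic. Its bound therefore holds for the realized pattern even if the delays are random or are chosen in reaction to the iterates.

## 5 Necessity of Time Stamps and Lipschitz Constants

The choice $b_n=R^2/N$, $p_j(n)=L_jR/\sqrt N$ is an allocation for every pattern. Hence

$$
\Lambda_N\ge LR/\sqrt N. \tag{21}
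$$

By Theorem 4.3, the trivial output $\hat x=0$ has an objective gap of at most $LR\le18\sqrt N\,\mathcal E_N$. The next two examples show that deterministic methods cannot improve on the order of this factor when either input is withheld. In both examples $R=1$, $T_j=\mathrm{Id}$, and the method sends one query per round to each worker.

**Proposition 5.1.** *Let $m=d=L_1=1$ and let $N$ be a multiple of $4$. Consider a deterministic method that receives the subgradients, but neither time stamps nor function values. Then there are a pattern, with delays up to $N-1$, and an instance such that*

$$
f(\hat x)-f^*\ge\frac16\ge\frac{\sqrt N}{12}\,\mathcal E_N.
$$

*Proof.* Denote the queries by $y_n$. By symmetry, assume that $y_0\le0$. We use the functions $f^a(x):=|x-a|$, with selected subgradient $+1$ for $x\ge a$ and $-1$ otherwise. Answer $-1$ as long as $y_n<2/3$.

**Case 1:** $y_n<2/3$ for all $n<N/2$. Answer $-1$ in all later rounds too. This run is consistent with both $a=2/3$ and $a=1$, if $\sigma_n=n$ for $n<N/2$ and $\sigma_n=0$ afterwards.

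**Case 2:** there is a first round $s<N/2$ with $y_s\ge2/3$. Answer $+1$ in that round. In later rounds with $y_n\notin[1/3,2/3)$, give the common selected subgradient of $f^{1/3}$ and $f^{2/3}$. In the other later rounds, answer $+1$ and $-1$ alternately.

For $a\in\{1/3,2/3\}$, set $\sigma_n=n$ whenever the answer is the selected subgradient of $f^a$ at $y_n$. Otherwise set $\sigma_n=0$ for the answer $-1$ and $\sigma_n=s$ for the answer $+1$. The run is consistent with $f^a$ under this pattern.

In each case, one run is consistent with two values of $a$ at distance $1/3$. The error is thus at least $1/6$ for one of them. Each of the patterns has at least $N/4$ rounds with zero delay, so $\mathcal E_N\le2/\sqrt N$ by Fact 2.4. ∎

Proposition 5.1 covers the iteration (2) whenever its step sizes and its output are computed from the received subgradients alone.

**Proposition 5.2.** *Let $m=2$ and let $N\ge16$ be even. There is one pattern with the following property. Consider a deterministic method that knows this pattern and receives function values and subgradients, but is not told $L_2$. Then there are $L_2\in\{N^{-1/2},N^{1/2}\}$ and an instance with constants $(1,L_2)$ such that*

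$$
f(\hat x)-f^*\ge\frac{\sqrt N}{32}\,\mathcal E_N,
$$

*where $\mathcal E_N$ is taken for these constants.*

*Proof.* Let $(\sigma_n^1,\sigma_n^2):=(0,n)$ for $n<N/2$, and $(\sigma_n^1,\sigma_n^2):=(n,0)$ afterwards. An informed method may apply Fact 2.4 to the function with the larger constant and ignore the other. This gives $\mathcal E_N\le4/\sqrt N$ if $L_2=N^{-1/2}$, and $\mathcal E_N\le4$ if $L_2=N^{1/2}$.

Take $d=N$ and denote the queries by $y_n^j$. Choose a unit vector $e_0\perp y_0^1$. For $n<N/2$, let worker 1 return the value $1/2$ and the subgradient $-e_0$, and let worker 2 return zeros. Then choose a unit vector $e_1$ orthogonal to $e_0$, to $y_0^1$, and to all $y_n^2$ with $n<N/2$. Define

$$
f_1(x):=\max\Big\{0,\ \tfrac12-\langle e_0,x\rangle,\ \tfrac12-\langle e_1,x\rangle\Big\},\qquad f_2^A:=0,\qquad f_2^B(x):=\max\big\{0,\sqrt N\langle e_1,x\rangle\big\},
$$

with subgradients selected by the first maximal piece. The instances $(f_1,f_2^A)$ and $(f_1,f_2^B)$ agree with the answers already given, and they produce the same run to the end.

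For $f_2^A$, take $L_2=N^{-1/2}$. The optimal value is $0$, attained at $(e_0+e_1)/2$. If $\langle e_1,\hat x\rangle\le1/4$, the error on this instance is at least $1/4$.

For $f_2^B$, take $L_2=N^{1/2}$. The optimal value is $1/2$, attained at $0$. If $\langle e_1,\hat x\rangle>1/4$, the error on this instance is at least $\sqrt N/4-1/2\ge\sqrt N/8$.

In either case, comparison with the corresponding bound on $\mathcal E_N$ proves the claim. ∎

## 6 Particular Delay Patterns

By Corollary 4.4, estimates of $\Lambda_N$ apply, up to absolute constants, both to the FDLM and to the best informed method.

### 6.1 Mean Delays and Bounded Delays

Put $\bar\tau^j:=N^{-1}\sum_{n<N}\tau_n^j$.

**Corollary 6.1.** *For every pattern,*

$$
\Lambda_N\le R\sqrt{\frac2N}\,\sum_jL_j\sqrt{1+\bar\tau^j}.
$$

*If $\tau_n^j=\min\{n,\tau^j\}$ with $\tau^j<N$, then $\Lambda_N\ge\frac R{\sqrt{2N}}\sum_jL_j\sqrt{1+\tau^j}$.*

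*Proof.* For an allocation of level $\varepsilon$, averaging (5) over $n$ gives

$$
\varepsilon\le\frac1N\sum_jL_j\sum_n\sqrt{b(I_n^j)}.
$$

Fix $j$, omit it from the notation, and let $u_k\ge1$ be the number of $n<N$ with $k\in I_n$. Let $k\in I_n$. An interval containing $k$ either contains $n$ or ends in $\{k,\dots,n-1\}$. Hence $u_k\le u_n+|I_n|$, and so

$$
\sum_n\frac{b(I_n)}{u_n+|I_n|}\le\sum_kb_k\le1.
$$

Since $\sum_n(u_n+|I_n|)=2N(1+\bar\tau^j)$, the Cauchy–Schwarz inequality gives the upper bound.

For the lower bound, take $b_n:=1/(2N)$ for $n\ge1$, $b_0:=1/2$, and $p_j(n):=L_j\sqrt{(1+\tau^j)/(2N)}$. Each $I_n^j$ either contains $0$ or has $1+\tau^j$ elements, which gives the second condition in (5). The last condition holds because each $p_j$ is constant and at most $L_j$. ∎

Thus, under the assumption $\tau_n^j\le\tau^j$ of [17] and for $N>\max_j\tau^j$, the best dimension-free bound has the order $RN^{-1/2}\sum_jL_j\sqrt{1+\tau^j}$.

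### 6.2 Workers in Shifts

Mean delays do not determine $\Lambda_N$. Let $m\ge2$, $L_j=L/m$ and $N=Km\ell$ with positive integers $K$ and $\ell$. The workers take shifts of $\ell$ rounds in cyclic order. Let $\sigma_n^j$ be the last round up to $n$ in which worker $j$ was on shift, or $0$ if there was none.

**Corollary 6.2.** *For this pattern,*

$$
LR\max\Big\{\frac1{\sqrt N},\frac1{5K}\Big\}\le\Lambda_N\le LR\Big(\frac2{\sqrt N}+\frac4K\Big).
$$

*Proof.* In Lemma 4.2, let $t$ be uniform on all rounds and $w_j$ uniform on the shifts of worker $j$. Then $M\le L/\sqrt N$ and $|V_j|\le1/K$, which gives the upper bound.

The first lower bound is (21). For the second, split the workers into the first $\lfloor m/2\rfloor$ and the rest. This divides time into $2K$ periods, during each of which one group $G$ is off shift. Put $b_n:=1/(2K)$ in the first round of each period and $b_n:=0$ elsewhere. Let $\varepsilon:=L/(5K)$, and put $p_j(n):=\varepsilon/|G|$ for $j\in G$ and $p_j(n):=0$ otherwise.

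If $p_j(n)>0$, then $I_n^j$ contains the first round of the current period, and $p_j(n)\le3\varepsilon/m\le L_j/\sqrt{2K}$. Each $p_j$ rises $K$ times, and the two groups have at least $m/3$ and $m/2$ members. Hence

$$
\sum_j\frac{U(p_j)^2}{L_j^2}\le\frac{13K^2\varepsilon^3}{L^2}\le\varepsilon,
$$

and (5) holds. ∎

On this pattern the mean-delay bound has order $LR/\sqrt K$, as does the bound for a subgradient method that waits for all workers. For $K=\sqrt N$ this is $LRN^{-1/4}$. The FDLM attains the undelayed order $LRN^{-1/2}$ without being told about the shifts.

## 7 Conclusions

First, we determined the best dimension-free objective gap for (1) on every delay pattern, up to an absolute constant. Second, we showed that one deterministic method attains it on all patterns and all horizons, given $R$, the constants $L_j$ and the time stamps. Third, we showed that deterministic methods lose a factor of order $\sqrt N$ without the Lipschitz constants, or with unstamped subgradients alone.

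These results concern rounds of information. The FDLM stores its cuts and solves convex–concave subproblems, so its iterations cost more than those of (2). We do not claim that the constants or the residual bound in Theorem 3.4 are optimal.

## References

[1] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.

[2] A. Attia, O. Gaash, T. Koren, Faster stochastic optimization with arbitrary delays via asynchronous mini-batching, preprint, 2024.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] A. Ben-Tal, A. Nemirovski, Non-Euclidean restricted memory level method for large-scale convex optimization, Math. Program. 102 (2005).

[5] A. Cegielski, *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Springer, 2012.

[6] Y. Censor, Y. Shehu, Minimax round complexity of delayed first-order methods for monotone variational inequalities, arXiv:2612.09460.

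[7] A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain, Asynchronous stochastic optimization robust to arbitrary delays, NeurIPS, 2021.

[8] P. L. Combettes, J. Eckstein, Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions, Math. Program. 168 (2018).

[9] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011).

[10] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism, arXiv:2012.11579.

[11] H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, Math. Program. 159 (2016).

[12] C. Lemaréchal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, Math. Program. 69 (1995).

[13] A. Mielke, T. Roubíček, *Rate-Independent Systems: Theory and Application*, Springer, 2015.

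[14] K. Mishchenko, F. Iutzeler, J. Malick, A distributed flexible delay-tolerant proximal gradient algorithm, arXiv:1806.09429.

[15] A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010).

[16] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] O. Pankoon, N. Nimana, Y. J. Cho, Fixed-point delayed subgradient methods for nonsmooth convex optimization problems, arXiv:2603.19604.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] A. Tyurin, Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics, arXiv:2408.04929.

[20] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016; arXiv:1605.08003.

[21] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, NeurIPS, 2018.

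[22] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[23] J. Zhang, P. Jaillet, Multi-timescale primal dual hybrid gradient with application to distributed optimization, arXiv:2506.15387.
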